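\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,array}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ralg}{\mathbb{R}_{\mathrm{alg}}}
\newcommand{\ELR}{\mathsf{EL}(\mathbb{R}^k)}
\newcommand{\Prop}{\mathsf{P}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mv}[1]{\langle #1\rangle}

\begin{document}

\title[A Short Proof of the Translation Theorem]{Spatial Ensemble Logic in
Real Closed Fields: A Short Proof of the Translation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\ACMCCS{Theory of computation $\rightarrow$ Modal and temporal logics;
Logic and verification}

\begin{abstract}
Spatial Ensemble Logic is a modal logic over $\Real^k$ whose operators shift
the point of evaluation, or inspect an open ball around it, by amounts that
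may be quantified. Zhang proved that over finitely presented semi-algebraic
interpretations, with real algebraic data, the logic translates in polynomial
time into the first-order theory of real closed fields without change of
meaning. We give a shorter proof by way of a different translation. A modal
operator becomes a sequence of steps of one moving point, and a ball whose
radius is a sum is crossed in one step per summand. The proof needs no
strengthened induction hypothesis, no substitution of terms, no supply of
fresh variables and no variables for square roots. It covers the full logic
in every dimension $k\geq1$, and it shows that $2k$ real variables suffice in
addition to those of the formula. We check that the new formulas agree with
Zhang's, and we recover from them decidable model checking, finite algebraic
evidence and, for a fixed formula and dimension with rational data of bounded
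degree, polynomial data complexity.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An annotated image marks regions of space, such as a lesion $L$ and a vessel
$V$. A query relates these regions by distance. In \emph{Spatial Ensemble
Logic} $\ELR$, introduced by Zhang~\cite{sel}, the formula
$L\wedge\Diamond_tV$ selects the lesion points that lie closer than $t$ to the
vessel, and $\Box_tV$ selects the centres of the open balls of radius $t$
inside it. The radius may be a sum such as $z+\norm{x}$, with a quantified
length $z$ and a quantified vector $x$. The annotation is given as a
\emph{geometric element ensemble} (GEL), which describes each region by
polynomial inequalities.

The main theorem of~\cite{sel} states that a formula over a GEL can be turned,
in polynomial time, into a formula of real arithmetic that holds at the same
points under the same assignments \cite[Theorem~5.3]{sel}. All numerical data
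are real algebraic. The decision procedures of that paper follow from the
theorem by quantifier elimination.

The original proof is an elementary induction that relies on four devices.
First, displacements accumulate in a tuple $e$ of terms, so the translation is
a family $T_e$ and the induction hypothesis is strengthened to all $e$.
Second, $e$ is substituted under quantifiers, which calls for renaming, and
every bounded modality receives fresh variables. Third, the square of
$z+\norm{x}$ is not a polynomial, so every norm receives a variable and a
constraint, and a lemma shows that the constraint has one solution. Fourth,
the time bound is proved for a second form of the translation, in which the
accumulated terms have names.

All four can be dropped if the point of evaluation is moved in steps. We keep
the point in a single tuple $y$, which each step overwrites. To move by less
than $z+\norm{x}$, we move by less than $z$ and then by at most $\norm{x}$.
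Each of these two conditions compares one norm with one summand, and it becomes
polynomial when both sides are squared. The modal operators are then
abbreviations within arithmetic, and to translate a formula is to expand them.

\subsection{Contributions}\label{subsec:contrib}
The paper contains one proof and two checks on its strength.
\begin{enumerate}
\item \emph{A short proof of the translation theorem}
(Section~\ref{sec:translation}). Theorem~\ref{thm:main} gives a
satisfaction-preserving polynomial-time translation under the hypotheses
of~\cite{sel}. Its proof invokes no external theorem. The translation adds
$2k$ real variables, whereas the number added in~\cite{sel} grows with the
formula.
\item \emph{Its consequences} (Section~\ref{subsec:mc}). The new translation
alone yields the results of~\cite{sel} on satisfaction sets, decidability and
finite evidence, and the bound on data complexity under the same rationality
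and degree assumptions (Corollary~\ref{cor:mc}).
\item \emph{Agreement with the original formulas}
(Section~\ref{subsec:agree}). The theorem of~\cite{sel} names a particular
formula $T_y(\varphi)$. Proposition~\ref{prop:agree} obtains the statement for
that formula too. Nothing else depends on this comparison.
\end{enumerate}

\noindent
The logic, the theorem and these consequences are Zhang's. What we add is the
construction, its proof and the bound on variables.

\subsection{Related work}\label{subsec:related}
\emph{Ensemble Logic.} The operators come from Zhang's temporal
logic~\cite{tel}. Droste and Zhang translate the logic over the natural numbers
into monadic Presburger arithmetic \cite[Theorem~5]{dz}. They also use
accumulated terms and fresh variables; norms do not arise there. We know of no
proof of the Euclidean theorem other than the one in~\cite{sel}.

\emph{Composition of windows.} The law
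$\Diamond_s\Diamond_t\varphi\equiv\Diamond_{s+t}\varphi$ is stated for dense
time in \cite[Theorem~1]{tel}. For open balls it is proved in
\cite[Section~4.1]{sel} by dividing a vector in proportion to the radii, and
\cite[Section~4.2]{sel} computes the sum of an open and a closed ball. Our
Lemma~\ref{lem:window} repeats that proportional division. In~\cite{sel} these
facts belong to the study of morphology and are not used in the translation.

\emph{Reuse of variables.} Translating modal logic into first-order logic is
classical~\cite{brv}. The observation that finitely many variables suffice
goes back to Gabbay~\cite{gabbay}; see Vardi~\cite{vardi} for the two-variable
translation that we adapt. The use of an equality and a quantifier in place of
substitution is due to Tarski~\cite{tarski65}. We borrow the notation $\mv{R}$,
and the view of a modality as a sequence of updates, from dynamic
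logic~\cite{pratt}, which Platzer develops over the reals~\cite{platzer}.

\subsection{Organization}
Section~\ref{sec:framework} recalls the definitions.
Section~\ref{sec:translation} contains the whole proof, and
Section~\ref{sec:strength} the two checks. Section~\ref{sec:discussion}
discusses scope and cost, and Section~\ref{sec:conclusion} concludes.

\section{Ensemble Logic over Geometric Element Ensembles}\label{sec:framework}

The notions of this section are taken from~\cite{sel}. We state satisfaction
directly for GELs, since the theorem concerns no other interpretations.

\subsection{Syntax}\label{subsec:syntax}
Let $\Ralg$ be the field of real algebraic numbers. Let $k\geq1$, and let $G$
be a symmetric positive-definite $k\times k$ matrix over $\Ralg$. Put
\[
q(v):=\sum_{i,j}G_{ij}v_iv_j,\qquad \norm{v}:=q(v)^{1/2},\qquad
B(a,\ell):=\{b\in\Real^k\mid\norm{b-a}<\ell\}.
\]
A \emph{point} is an element of $\Real^k$, a \emph{length} is a positive real,
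and the open balls $B(a,\ell)$ are the \emph{windows}.

\begin{defi}[Terms and formulas]\label{def:syntax}
Let $x$ range over point variables, $z$ over length variables, $c$ over
$\Ralg^k$, $r$ over the positive elements of $\Ralg$, and $p$ over a finite
nonempty set $\Prop$ of atomic propositions. The grammars for \emph{affine
terms} $u$, \emph{positive affine terms} $t$ and \emph{formulas} $\varphi$ are
\begin{gather*}
u::=c\mid x\mid u+u,\qquad\qquad t::=r\mid z\mid t+t\mid t+\norm{u},\\
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid
\varphi_u\mid\Diamond_t\varphi\mid\Box_t\varphi\mid
\exists x\,\varphi\mid\forall x\,\varphi\mid
\exists z\,\varphi\mid\forall z\,\varphi .
\end{gather*}
We write $|\varphi|$ for the number of nodes in the syntax tree of $\varphi$,
those of terms included.
\end{defi}

\noindent
An \emph{assignment} $\eta$ gives points to the point variables and lengths to
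the length variables. Evaluating sums and norms produces a point $\eta(u)$ and
a length $\eta(t)$.

\subsection{Semantics}\label{subsec:semantics}
An \emph{arithmetic formula} is a first-order formula of ordered rings with
constants from $\Ralg$, interpreted in $\Real$. A \emph{GEL} $\varepsilon$
lists, for each $p\in\Prop$, finitely many quantifier-free arithmetic formulas
in $k$ variables. Let $\Theta_p$ be their disjunction, which is false for an
empty list, and let $|\varepsilon|$ be the total number of symbols in the
formulas $\Theta_p$. A variable or a constant counts as one symbol.

\begin{defi}[Satisfaction]\label{def:sat}
We write $(\varepsilon,\eta,a)\models\varphi$ when $a$ lies in the
\emph{support} $\sem{\varphi}_\eta\subseteq\Real^k$, defined for the GEL
$\varepsilon$ by
\[
\begin{array}{lcl}
a\in\sem{p}_\eta&\text{iff}&\Real\models\Theta_p(a);\\
a\in\sem{\varphi_u}_\eta&\text{iff}&a+\eta(u)\in\sem{\varphi}_\eta;\\
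a\in\sem{\Diamond_t\varphi}_\eta&\text{iff}&
  B(a,\eta(t))\text{ meets }\sem{\varphi}_\eta;\\
a\in\sem{\Box_t\varphi}_\eta&\text{iff}&
  B(a,\eta(t))\subseteq\sem{\varphi}_\eta .
\end{array}
\]
The connectives are classical. A quantifier leaves $a$ fixed and varies the
value of its variable in $\eta$, over all points for $x$ and over all lengths
for $z$.
\end{defi}

\section{Translation by Steps}\label{sec:translation}

We define the three modal operators on arithmetic formulas, by means of a
single operation that moves the point of evaluation. The theorem then says that
a formula keeps its meaning when it is read in this way.

\subsection{Steps and windows}\label{subsec:steps}
Regard a length variable as a real variable and a point variable as a $k$-tuple
of real variables, so that an affine term is a $k$-tuple of arithmetic terms.
Fix a formula $\varphi$ and two disjoint $k$-tuples $y,y'$ of real variables
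that do not occur in it.

A \emph{condition} is an arithmetic formula $A$ whose free variables are among
$y$ and the variables of $\varphi$. Its support is
$\sem{A}_\eta:=\{a\mid\Real,\eta[y\mapsto a]\models A\}$. A \emph{step} is a
quantifier-free arithmetic formula $R$ in $y$, $y'$ and the variables of
$\varphi$. Under $\eta$ it \emph{leads from $a$ to $b$} if
$\Real,\eta[y\mapsto a,y'\mapsto b]\models R$. From a step $R$ and a condition
$A$ we form the condition
\[
\mv{R}A:=\exists y'\,\bigl(R\wedge\exists y\,(y=y'\wedge A)\bigr).
\]
As $y'$ is not free in $A$, the second conjunct says that the value of $y'$
lies in $\sem{A}_\eta$. Hence
\begin{equation}\label{eq:step}
a\in\sem{\mv{R}A}_\eta
\quad\Longleftrightarrow\quad
R\text{ leads from $a$ to some point of }\sem{A}_\eta .
\end{equation}

Without its brackets, a positive affine term is a sum $t=t_0+\cdots+t_m$ of
length constants, length variables and norms, with $m\geq0$. By the grammar,
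the leftmost summand $t_0$ is not a norm. The square $t_i^2$ of each summand is
an arithmetic term, namely $r\cdot r$, $z\cdot z$ or $q(u)$.

\begin{defi}[Stepwise translation]\label{def:translation}
For a condition $A$ and terms $u$ and $t=t_0+\cdots+t_m$ of $\varphi$, define
the conditions
\begin{align*}
A_u&:=\mv{y'=y+u}A,\\
\Diamond_tA&:=\mv{q(y'-y)<t_0^2}\,\mv{q(y'-y)\leq t_1^2}\cdots
              \mv{q(y'-y)\leq t_m^2}A,\\
\Box_tA&:=\neg\Diamond_t\neg A .
\end{align*}
For a subformula $\psi$ of $\varphi$, obtain the condition $\psi^*$ from $\psi$
by writing $\Theta_p(y)$ for each atomic proposition $p$, restricting each
length quantifier to $z>0$, and reading the modal operators as these
abbreviations.
\end{defi}

\begin{lem}[Windows by steps]\label{lem:window}
For every condition $A$, a point $a$ lies in $\sem{\Diamond_tA}_\eta$ if and
only if $B(a,\eta(t))$ meets $\sem{A}_\eta$.
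\end{lem}
\begin{proof}
Let $\ell_0>0$ and $\ell_1,\ldots,\ell_m\geq0$ be the values of the summands,
with sum $\ell=\eta(t)$. Applying~\eqref{eq:step} to each step, we find that
$a\in\sem{\Diamond_tA}_\eta$ if and only if
$a+v_0+\cdots+v_m\in\sem{A}_\eta$ for some vectors with $\norm{v_0}<\ell_0$ and
$\norm{v_i}\leq\ell_i$ for $i\geq1$. A sum of such vectors has norm less than
$\ell$, by the triangle inequality. Conversely, every $v$ with $\norm{v}<\ell$
is such a sum: take $v_i:=(\ell_i/\ell)\,v$.
\end{proof}

\subsection{The translation theorem}\label{subsec:theorem}
The statement of the theorem now serves as its own induction hypothesis.

\begin{thm}[Translation; cf.~{\cite[Theorem~5.3]{sel}}]\label{thm:main}
Let $\varepsilon$ be a GEL over $\Real^k$, $\varphi$ a formula of $\ELR$, and
$y$ a $k$-tuple of real variables not occurring in $\varphi$. For all
assignments $\eta$ and points $a$,
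\[
(\varepsilon,\eta,a)\models\varphi
\quad\Longleftrightarrow\quad
\Real,\,\eta[y\mapsto a]\models\varphi^* .
\]
The formula $\varphi^*$ has $O\bigl((k^2+|\varepsilon|)\,|\varphi|\bigr)$
symbols and is computable from $G$, $\varepsilon$ and $\varphi$ in polynomial
time. It uses at most $2k$ real variables besides those of $\varphi$.
\end{thm}
\begin{proof}
We show that $\sem{\psi^*}_\eta=\sem{\psi}_\eta$ for all $\eta$, by induction
on the subformulas $\psi$ of $\varphi$. For an atomic proposition this is the
definition. The connectives and the quantifiers have the same meaning on both
sides, because no quantifier of $\varphi$ binds a variable of $y$. The case of
a displacement is~\eqref{eq:step}, the case of $\Diamond_t$ is
Lemma~\ref{lem:window}, and $\Box_t$ means $\neg\Diamond_t\neg$ on both sides.

The formula $\varphi^*$ is written out in one traversal of $\varphi$, with
constants copied from the input and no term multiplied out. An atomic
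proposition contributes at most $|\varepsilon|$ symbols, a connective or
quantifier $O(k)$, and a modal operator $O(k^2)$ for each node of its
parameter. This gives the bounds on size and time. The only variables
introduced are $y$ and $y'$.
\end{proof}

\begin{exa}[A radius with a norm]\label{ex:norm}
The formula $\Diamond_{z+\norm{x}}V$ translates into
\[
\mv{q(y'-y)<z^2}\,\mv{q(y'-y)\leq q(x)}\,\Theta_V(y).
\]
The first inequality is strict, which keeps the window open. The second is
weak, which lets the point stay where it is when $x=0$.
\end{exa}

\section{Model Checking and the Standard Translation}\label{sec:strength}

The proof of the translation theorem is complete. This section confirms that
the change of translation loses neither the principal applications
in~\cite{sel} nor the original wording of the theorem.

\subsection{Exact model checking}\label{subsec:mc}
We use two classical algorithms~\cite{tarski51,collins,bpr}. \emph{Quantifier
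elimination} turns an arithmetic formula into an equivalent quantifier-free
one. \emph{Sampling} takes finitely many polynomials over $\Ralg$ in $N$
variables and returns a finite subset of $\Ralg^N$ on which they take every
vector of signs that they take on $\Real^N$. Both run in polynomial time when
the number of variables is fixed, the coefficients are rational, exponents are
written in unary, and formulas are prenex.

\begin{cor}[Model checking; cf.~{\cite[Sections~5.2 and~5.3]{sel}}]\label{cor:mc}
Let $\varepsilon$ be a GEL and $\varphi$ a formula, and identify an assignment
with its values on the free variables of $\varphi$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item A quantifier-free definition of
$\{(\eta,a)\mid(\varepsilon,\eta,a)\models\varphi\}$ is computable. In
particular, the truth of a closed formula at a point of $\Ralg^k$ is decidable.
\item For $a\in\Ralg^k$ one can compute \emph{finite evidence}: finitely many
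assignments with algebraic coordinates under which $\varphi$ takes, at $a$,
every truth value that it takes there under any assignment.
\item Fix $k$, a rational $G$, a formula $\varphi$ with rational constants, and
a bound $\Delta$. For GELs with rational coefficients and degrees at most
$\Delta$, and for $a\in\Rat^k$, the computations in \textup{(i)} and
\textup{(ii)} take time polynomial in the binary size of $\varepsilon$ and $a$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Conjoin $\varphi^*$ with $z>0$ for each free length variable $z$ of
$\varphi$. By Theorem~\ref{thm:main} the result defines the set; eliminate its
quantifiers. (ii) Put $a$ for $y$ in this definition. Sample its polynomials
together with the free length variables, and keep the samples whose lengths are
positive. Every assignment has the same signs as one of these, hence the same
truth value. (iii) The polynomials of $\varphi^*$ are rational and have degree
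at most $\max\{\Delta,2\}$. Its number of quantifiers depends only on $k$ and
$\varphi$, since the $\Theta_p$ have none. A prenex form therefore has a fixed
number of variables, and both algorithms run in polynomial time.
\end{proof}

\subsection{Agreement with the standard translation}\label{subsec:agree}
The \emph{standard translation} $T_e$ of \cite[Definition~5.2]{sel} is indexed
by a $k$-tuple $e$ of arithmetic terms, and bound variables are renamed to
avoid $e$. It sends $p$ to $\Theta_p(e)$ and treats connectives and quantifiers
as Definition~\ref{def:translation} does. Its modal clauses are
\begin{align*}
T_e(\psi_u)&:=T_{e+u}(\psi),\\
T_e(\Diamond_t\psi)&:=\exists h\,\bigl(N_t\wedge
   \exists w\,(q(w-e)<\widehat{t}^{\,2}\wedge T_w(\psi))\bigr),\\
T_e(\Box_t\psi)&:=\exists h\,\bigl(N_t\wedge
   \forall w\,(q(w-e)<\widehat{t}^{\,2}\rightarrow T_w(\psi))\bigr).
\end{align*}
Here $w$ and $h$ are fresh tuples, $\widehat{t}$ is $t$ with its $i$-th norm
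$\norm{u_i}$ replaced by $h_i$, and $N_t$ is the conjunction of the formulas
$h_i\geq0\wedge h_i^2=q(u_i)$. The \emph{second form}, for which~\cite{sel}
asserts the time bound, has
$T_e(\psi_u):=\exists w\,(w=e+u\wedge T_w(\psi))$ instead.

\begin{prop}[Agreement]\label{prop:agree}
In either form, $\sem{T_y(\varphi)}_\eta=\sem{\varphi^*}_\eta$ for every
assignment $\eta$, so the equivalence of Theorem~\ref{thm:main} holds for
$T_y(\varphi)$ as well. The second form is computable in polynomial time.
\end{prop}
\begin{proof}
The clauses use $e$ only by substituting it without capture. Up to the names of
bound variables, $T_e(\psi)$ is therefore the condition $A:=T_y(\psi)$ with $e$
put for $y$, and it says that the value of $e$ lies in $\sem{A}_\eta$. Thus
both forms of $T_y(\psi_u)$ have the support of $A_u$. The only solution of
$N_t$ is $h_i=\norm{\eta(u_i)}$, and it gives $\widehat{t}$ the positive value
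$\eta(t)$. At a point $a$, the other two modal clauses therefore say that
$B(a,\eta(t))$ meets, respectively lies in, $\sem{A}_\eta$. By
Lemma~\ref{lem:window} they have the supports of $\Diamond_tA$ and $\Box_tA$.
The supports of $T_y(\psi)$ and of $\psi^*$ thus obey the same recursion on
$\psi$, and they are equal. In the second form $e$ is always a tuple of
variables, so the count in the proof of Theorem~\ref{thm:main} applies to it.
\end{proof}

\noindent
Substitution and the uniqueness of the $h_i$, which is the content of
\cite[Lemma~5.1]{sel}, enter this comparison because they are part of the
definition of $T_e$. Theorem~\ref{thm:main} and Corollary~\ref{cor:mc} do not
rely on them.

\section{Discussion: Scope and Cost of the Construction}\label{sec:discussion}

The argument uses little about the ensemble or the norm. Its economy concerns
the proof and the number of variable names, and we claim no faster model
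checker.

\subsection{Other norms and unknown ensembles}\label{subsec:scope}
The last two sentences of the proof of Lemma~\ref{lem:window} hold for any
norm. The Euclidean form is needed only to write the steps. For a polyhedral
norm $\norm{v}=\max_{f\in\mathcal{F}}f(v)$, with $\mathcal{F}$ a finite set of
rational linear forms, a comparison $\norm{v}<z$ or $\norm{v}\leq z$ is a
conjunction of linear inequalities, and $\norm{v}\leq\norm{u}$ is
$\bigwedge_{f\in\mathcal{F}}\bigvee_{g\in\mathcal{F}}f(v)\leq g(u)$. With these
steps, rational constants and rational linear formulas $\Theta_p$, the same
proof gives a translation into linear arithmetic, as in
\cite[Section~5.4]{sel}. Moreover, each $\Theta_p(y)$ is copied unchanged, so
it may contain further free variables, such as unknown centres and radii. This
is what bounded synthesis requires \cite[Section~7.1]{sel}.

\subsection{An open problem}\label{subsec:open}
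A window whose radius has $m+1$ summands costs $2k(m+1)$ real quantifiers in
$\varphi^*$. In the standard translation it costs $k$, and one more for each
norm. Passing to prenex form undoes the reuse of variables, so the exponent
obtained in Corollary~\ref{cor:mc}(iii) can exceed the one obtained
in~\cite{sel}. On the other hand, a formula without variables translates into
the $2k$-variable fragment of arithmetic, however deeply its modalities are
nested. Can this be used, for fixed $k$ and rational data, to improve the
EXPSPACE bound of \cite[Section~5.3]{sel} on the combined complexity for such
formulas?

\section{Conclusion}\label{sec:conclusion}
The modal operators of Spatial Ensemble Logic are built from negation and
polynomial steps of one point. Zhang's translation theorem then follows from
two facts: an equality and a quantifier overwrite the point, and a vector can
be divided in proportion to the summands of a radius. A single construction
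gives correctness, the time bound and the bound of $2k$ additional variables.

\end{document}
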